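# Digital Network Coding over Fading Relay Links: When Maximal Coding Minimizes Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which fading laws a relay minimizes energy by network coding as much traffic as it can. The transmission modes share each slot in fixed fractions, coded packets are sent at the instantaneous rate of their weakest receiver, and the downlinks fade independently. We prove that maximal coding is optimal whenever the downlink power gains have increasing failure rate average (IFRA). This holds for two sources at all arrival rates, and for any number of sources at equal rates. The proof rests on a sharp inequality for water-filling power. Conversely, every law outside the IFRA class makes maximal coding suboptimal in some multi-way network built from copies of that law and one Rayleigh link. With two sources, Nakagami fading with a common $m<1$, and light traffic, the optimal relay does not code at all. We also find the exact worst-case loss over a scale of larger classes of laws.

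**Index Terms:** Two-way relays, network coding, energy efficiency, water-filling, failure rate.

## I. Introduction

A relay that uses digital network coding [1] can serve two sources with one transmission. It broadcasts the XOR of their packets, and each source removes its own contribution. The price is that the broadcast must be slow enough for the weaker link.

Chen, Lim and Motani [2] minimized the total energy of such a network over five time-shared modes. For static channels they found that the relay should code as much traffic as possible and forward only the remainder. We call this rule *maximal coding*. For fading channels with general densities, the same rule was stated without proof in [2, Sec. III], and the water-filling solution there depends on it. It was used again in [3].

Fading changes the question. Two forwarding modes can each wait for a good state of their own link, whereas the coded mode must wait until both links are good.

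Other limits of coding are known. In [4], XOR-only relaying over static links was shown to lose throughput under asymmetric traffic. In [5], coding was shown to reduce throughput when it is not matched to the scheduler. In [6], modes and powers were adapted jointly to the channel state. In [7], fading laws were compared through stochastic orders. To our knowledge, the laws for which maximal coding minimizes energy have not been identified.

We study this question in the model of [2] and its extension to $K$ sources, with independent downlinks. The answer is the IFRA class of reliability theory [8], [9], which contains static, Rayleigh, Rician and Nakagami ($m\ge1$) gains.

- For IFRA gains, broadcasting at a given average rate needs at most the sum of the powers that the links need separately. For two links, equality holds at all rates only under Rayleigh fading (Proposition 1).
- Maximal coding is therefore optimal for IFRA gains, if $K=2$ or the arrival rates are equal (Proposition 2). No larger class of laws has this property for all $K$ (Proposition 3).
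- The general statement in [2] fails already for $K=2$ (Proposition 4). The worst-case loss is exactly $K^{1/p-1}$ over a class indexed by $p<1$, and it is unbounded under lognormal fading (Proposition 5).
- In a symmetric two-source Nakagami network, $m=1$ remains the light-traffic threshold when the choice of mode may depend on the channel (Proposition 6).

The proof of the main inequality starts from the transport argument behind the convexity theorems of Busemann [10] and Ball [11]; see [12] for extensions. Those theorems concern power weights and functions with a concavity property. Here the weight is the water-filling profile, and an IFRA tail need not even be continuous, so a further comparison argument is required.

Section II formulates the problem and solves it for IFRA gains. Section III treats the other laws, and Section IV treats channel-dependent scheduling. Section V applies the results to standard fading models, and Section VI concludes.

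*Notation:* Rates are in nats, $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. A *gain* is a random variable $g\ge0$ with $\Pr(g>0)>0$ and $\mathbb E\ln(1+g)<\infty$. Its tail is $T(t)=\Pr(g>t)$, and $\Lambda=-\ln T$ takes values in $[0,\infty]$. For $p>0$, we write $g\in\mathcal F_p$ if $\Lambda(t)/t^p$ is nondecreasing on $(0,\infty)$. The IFRA class is $\mathcal F_1$. A gain with $\Lambda(t)=ct^p$ is Weibull of shape $p$, and $p=1$ is Rayleigh fading.

## II. Ergodic Energy Problem

### A. System Model and Problem Formulation

Sources $S_k$, $k\in N=\{1,\dots,K\}$, $K\ge2$, exchange all their data through a relay, as in the multi-way relay channel [13]. Data arrive at $S_k$ at rate $\lambda_k>0$, so $S_k$ must receive data at rate $d_k=\sum_{l\ne k}\lambda_l$. The noise has unit variance. There are two kinds of modes.

- *Uplink mode $k$:* $S_k$ transmits to the relay. The uplink gains are arbitrary.
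- *Downlink mode $A$*, for nonempty $A\subseteq N$: the relay sends generic linear combinations of packets to the sources in $A$. Its gain is $g_A=\min_{k\in A}g_k$.

The downlink gains $g_1,\dots,g_K$ are independent throughout. Hence $\Lambda_A=\sum_{k\in A}\Lambda_k$, and $g_A\in\mathcal F_p$ whenever every $g_k\in\mathcal F_p$.

The least average power that supports an average rate $R$ over a gain $g$ is
$$\Phi(R)=\min\{\mathbb E P(g):\ P\ge0,\ \mathbb E\ln(1+gP(g))\ge R\}.$$
A mode that carries traffic $x$ in a fraction $f$ of each slot uses energy $e(x,f)=f\Phi(x/f)$. We set $e(0,f)=0$, and $e(x,0)=\infty$ for $x>0$. A mode is *active* if $x>0$. Subscripts indicate the mode, and a superscript u marks an uplink.

Problem **P1** is to minimize, over nonnegative variables,
$$\sum_k e^{\rm u}_k(\lambda_k,f^{\rm u}_k)+\sum_A e_A(x_A,f_A)$$
subject to
$$\sum_{A\ni k}x_A\ge d_k\quad(k\in N),\qquad \sum_k f^{\rm u}_k+\sum_A f_A\le1 .$$
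For $K=2$ this is the ergodic problem P3 of [2]. Mode $N$ is their Mode 3, and the singletons are their Modes 4 and 5.

Suppose that $K=2$ or that all arrival rates are equal, and let $d=\min_kd_k$. The maximal coding problem **P2** is **P1** with $x_N=d$, $x_{\{k\}}=d_k-d$, and all other $x_A=0$. We denote the two minima by $E_1\le E_2$.

### B. Problem Solution

Let $w(s)=(1-1/s)^+$. Let $\psi(s)=\ln s-1+1/s$ for $s\ge1$ and $\psi(s)=0$ otherwise, so that $s\psi'(s)=w(s)$. Define
$$J(\beta)=\mathbb E\,\psi(\beta g)=\int_1^\infty w(s)\,T(s/\beta)\,\frac{ds}{s},\qquad \rho(\beta)=\mathbb E\ln^+(\beta g). \tag{1}$$
Both functions are continuous. They vanish for $\beta\le1/\operatorname{ess\,sup}g$ and then increase strictly to infinity. For $j>0$, let $b(j)$ be the solution of $J(b)=j$.

The first lemma restates the water-filling solution [14].

**Lemma 1.** *For $R>0$,*
$$\Phi(R)=\max_{\beta>0}\beta\,(R-J(\beta))=\max_{0<j<R}b(j)(R-j). \tag{2}$$
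*The maximizing $\beta$, called the water level, is the unique solution of $\rho(\beta)=R$. For $x,f>0$ and the water level of $R=x/f$,*
$$\partial_xe=\beta,\qquad \partial_fe=-\beta J(\beta)<0. \tag{3}$$

*Proof.* The maximum of $\beta\ln(1+gP)-P$ over $P\ge0$ is $\beta\psi(\beta g)$, attained at $P=(\beta-1/g)^+$. Taking expectations gives $\Phi(R)\ge\beta(R-J(\beta))$, with equality when $\rho(\beta)=R$. Since $(\beta J)'=\rho$, the maximizer is unique. Hence $\Phi'(R)=\beta$, which gives (3). ∎

In particular,
$$e(x,f)=\sup_{\beta>0}\beta\,(x-fJ(\beta)). \tag{4}$$
Thus $e$ is lower semicontinuous, and **P1** and **P2** have optimal solutions. Also, $e$ is homogeneous and subadditive. A mode can therefore be cut into proportional parts, and two parts of the same mode can be pooled, at no extra energy.

Call weights $y_A\ge0$ a *cover* if $\sum_{A\ni k}y_A\ge1$ for every $k$. The next lemma is the main step, and it is proved in the appendix.

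**Lemma 2.** *Let $p>0$ and $g_1,\dots,g_K\in\mathcal F_p$. For every cover and every $j>0$,*
$$b_N(j)^p\le\sum_Ay_A\,b_A(j)^p .$$

**Proposition 1.** *Let $g_1,\dots,g_K\in\mathcal F_p$ be independent. For every cover and every $R>0$,*
$$\Phi_N(R)^p\le\sum_Ay_A\,\Phi_A(R)^p .$$
*In particular,*
$$\Phi_{\min(g_1,g_2)}(R)^p\le\Phi_{g_1}(R)^p+\Phi_{g_2}(R)^p. \tag{5}$$
*Equality holds in (5) for all $R$ if and only if both gains are Weibull of shape $p$.*

*Proof.* Let $j$ attain the maximum in (2) for $g_N$. Multiply Lemma 2 by $(R-j)^p$ and use $b_A(j)(R-j)\le\Phi_A(R)$. The equality case is treated in the appendix. ∎

We next compare modes that run at different rates and for different times.

**Lemma 3.** *Let $0<p\le1$ and $g_1,\dots,g_K\in\mathcal F_p$. Suppose that downlink modes $(x_A,f_A)$ of finite energy and total time $F$ deliver at least $d>0$ to every source. Then*
$$e_N(d,F)\le K^{1/p-1}\sum_Ae_A(x_A,f_A).$$
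*For $p=1$, the inequality is strict if some $A\neq N$ is active.*

*Proof.* By (2), choose $j$ such that $e_N(d,F)=b_N(d-jF)>0$, where $b_A=b_A(j)$. The weights $y_A=(x_A-jf_A)^+/(d-jF)$ form a cover, and (4) gives
$$\sum_Ae_A\ge(d-jF)\sum_Ay_Ab_A .$$
Lower the weights one at a time as far as the cover constraints allow. The last inequality remains true. Every $A$ with $y_A>0$ now contains a source whose constraint is tight, so $\sum_Ay_A\le K$. Lemma 2 and Hölder's inequality give
$$b_N^p\le\sum_Ay_Ab_A^p\le K^{1-p}\Big(\sum_Ay_Ab_A\Big)^p,$$
which proves the first claim.

For $p=1$, apply Lemma 2 to the cover $x_A/d$. Since $g_A\ge g_N$, we have $b_A\le b_N$, and so
$$\sum_Ae_A\ge\sum_Ab_Ax_A-j\sum_Ab_Af_A\ge b_Nd-jb_NF .$$
Equality requires $b_A=b_N$ for every active $A$, and then $\sum_Ax_A=d$. As every source receives at least $d$, every active mode must contain every source. ∎

**Proposition 2.** *Let the downlink gains be independent, and let $K=2$ or let all arrival rates be equal.*

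1. *If all downlink gains are IFRA, then $E_2=E_1$. In every optimal solution of **P1**, a source of smallest demand is served by mode $N$ alone.*
2. *If all downlink gains lie in $\mathcal F_p$, $0<p<1$, then $E_2\le K^{1/p-1}E_1$.*

*Proof.* For equal rates, apply Lemma 3 to an optimal solution of **P1**.

For $K=2$, take an optimal solution and let $\delta=\min(x_{\{1\}},x_{\{2\}})$. If $\delta>0$, cut a part with traffic $\delta$ from each singleton. By Lemma 3, moving these two parts to mode $N$ multiplies their energy by at most $2^{1/p-1}$. For $p=1$ it strictly lowers the energy, so in that case $\delta=0$.

One singleton is now inactive, and hence $x_N\ge d$. Move the traffic $x_N-d$, with its share of time, to the singleton of a source of largest demand. This does not raise the energy, because $g_k\ge g_N$. Discarding surplus traffic gives a feasible point of **P2**, and both energy bounds follow.

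Finally, let $p=1$ and suppose that an optimal solution uses the singleton of a source of smallest demand. The other singleton is then inactive, so $x_N\ge\max_kd_k$. The active singleton could be removed, a contradiction. ∎

### C. Discussion and Insights

For static gains, (5) with $p=1$ is just $1/\min(g_1,g_2)\le1/g_1+1/g_2$. This bound is not enough under fading, since the two terms on the right of (5) use different rate policies.

Under Rayleigh fading, (5) with $p=1$ is an identity. One coded transmission then costs exactly as much power as two uncoded ones at the same rate, and the whole benefit of coding is the time it frees. We show next that this benefit can be outweighed when the tail is slightly heavier.

## III. Fading Laws for Which Coding Wastes Energy

We first give a condition under which a coded mode should be split.

**Lemma 4.** *Let $A$ and $A'$ be disjoint. Suppose that mode $A\cup A'$ is active, with water level $\beta=\beta'+\beta''$, in a feasible allocation of finite energy. If*
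$$\gamma:=\beta J_{A\cup A'}(\beta)<\min\{\beta'J_A(\beta'),\ \beta''J_{A'}(\beta'')\}, \tag{6}$$
*then the allocation is not optimal for **P1**.*

*Proof.* Let $R'=\rho_A(\beta')$ and $R''=\rho_{A'}(\beta'')$, which are positive by (6). Remove traffic $\delta$ and time $\delta/R'+\delta/R''$ from mode $A\cup A'$. Use this time to send $\delta$ to $A$ at rate $R'$ and to $A'$ at rate $R''$. By (2) and (3), the energy changes by at most
$$\delta\left[\frac{\gamma-\beta'J_A(\beta')}{R'}+\frac{\gamma-\beta''J_{A'}(\beta'')}{R''}\right]+o(\delta),$$
which is negative for small $\delta$. ∎

### A. Necessity of the IFRA Condition

**Proposition 3.** *A gain $g$ is IFRA if and only if $E_2=E_1$, at every common arrival rate, in every network of any size whose independent downlinks are copies of $g$ or Rayleigh gains.*

*Proof.* One direction is Proposition 2. Suppose that $g$ is not IFRA. Then there are $0<u<v$ with $\Lambda(u)/u>\Lambda(v)/v$, and necessarily $0<\Lambda(u)\le\Lambda(v)<\infty$. Put
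$$\beta=1/u,\qquad \beta'=1/v,\qquad \beta''=\beta-\beta',\qquad c=\beta''\Lambda(v).$$
Let $A$ consist of $n$ sources with independent copies of $g$. Let $A'$ be one further source with tail $\exp(-nct)$, and let $N=A\cup A'$.

For any gain, let $J^{(n)}$ denote the function (1) for the minimum of $n$ independent copies. For $a>0$ and $s>1$,
$$\psi(s)\,T(s/a)^n\le J^{(n)}(a)\le T(1/a)^{n-1}J(a).$$
Since $T$ is right-continuous, $-n^{-1}\ln J^{(n)}(a)\to\Lambda(1/a)$. Apply this to the gains with exponents $\Lambda(t)$, $ct$ and $\Lambda(t)+ct$. Both $J_A(\beta')$ and $J_{A'}(\beta'')$ decay in $n$ with exponent $\Lambda(v)$, while $J_N(\beta)>0$ decays with exponent
$$\Lambda(u)+cu=\Lambda(v)+u\left(\frac{\Lambda(u)}u-\frac{\Lambda(v)}v\right)>\Lambda(v).$$
Hence (6) holds for some $n$, which we fix.

It remains to find an arrival rate that produces the water level $\beta$. For each uplink choose $\mu_k$ with $\mu_kJ^{\rm u}_k(\mu_k)=\gamma$. Choose $\lambda$ so that the fractions $\lambda/\rho^{\rm u}_k(\mu_k)$ and $n\lambda/\rho_N(\beta)$ sum to one. By (4), every feasible point of **P2** has energy at least $\lambda\sum_k\mu_k+n\lambda\beta-\gamma$, and these fractions attain that bound. They are thus optimal for **P2**, and Lemma 4 gives $E_1<E_2$. ∎

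### B. Two Sources at Light Traffic

Proposition 3 may need many sources. For several common laws, two are enough.

**Proposition 4.** *Let $K=2$ and $g_k=a_kX_k$, where $a_k>0$ and $X_1,X_2$ are i.i.d. unbounded gains with tail $T$. Put $\theta=a_2/(a_1+a_2)$, and suppose that*
$$\frac{T(\theta\tau)\,T((1-\theta)\tau)}{T(\tau)}\to0\qquad(\tau\to\infty). \tag{7}$$
*Then there is $\lambda_0>0$, depending on the four link laws, such that every optimal solution of **P1** has $x_N=0$ whenever $\lambda_1,\lambda_2<\lambda_0$.*

*Proof.* Given $\beta$, put $\beta'=\theta\beta$ and $\beta''=(1-\theta)\beta$. Then $a_1\beta'=a_2\beta''=:1/\tau$, and (1) gives
$$J_1(\beta')=J_2(\beta'')=\int_1^\infty w(s)T(s\tau)\frac{ds}s,\qquad J_N(\beta)=\int_1^\infty w(s)T(\theta s\tau)T((1-\theta)s\tau)\frac{ds}s .$$
By (7), there is $\beta_0>0$ such that (6) holds for all $\beta\le\beta_0$.

Consider an optimal solution, and let $\lambda=\max(\lambda_1,\lambda_2)$. By (3), the active modes use all the time and have a common value $\gamma$ of $\beta J(\beta)$, since otherwise a shift of time would save energy. No mode carries more than $\lambda$, and one of the five has $f\ge1/5$. For that mode $R\le5\lambda$, so
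$$\gamma\le R\,\Phi'(R)\le5\lambda\,\Phi'(5\lambda).$$
For small $\lambda$ this is below the positive number $\beta_0J_N(\beta_0)$. If mode $N$ were active, its water level would be below $\beta_0$, contradicting Lemma 4. ∎

### C. Size of the Loss

**Proposition 5.**

1. *For each $K\ge2$ and $0<p<1$, the supremum of $E_2/E_1$ over equal-rate networks with independent downlinks in $\mathcal F_p$ and arbitrary uplinks is $K^{1/p-1}$.*
2. *Let $K=2$ and $\lambda_1=\lambda_2=\lambda$. If the four gains are i.i.d. with $\ln g\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, then as $\lambda\to0$,*
$$E_2/E_1\ge\exp\left[(\sqrt2-1-o(1))\,\sigma\sqrt{\ln(1/\lambda)}\right].$$

*Proof.* For $\beta\le1$ and $r,s>1$, (1) and Hölder's inequality give
$$\psi(s)T(s/\beta)\le J(\beta)\le\|\ln^+g\|_r\,T(1/\beta)^{1-1/r}.$$
Take logarithms, let $\beta\to0$, and then let $s\downarrow1$ and $r\to\infty$. For Weibull and lognormal gains and their minima, we obtain $\Lambda(1/b(j))\sim\ln(1/j)$ as $j\to0$. Moreover, (2) gives
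$$(1-\epsilon)R\,b(\epsilon R)\le\Phi(R)\le R\,b(R),\qquad0<\epsilon<1. \tag{8}$$

For part 1, take $\Lambda_k(t)=t^p$. Then $\Phi_k(R)\sim R(\ln(1/R))^{-1/p}$ by (8). Since $g_N$ is distributed as $K^{-1/p}g_1$, we have $E_2\ge\Phi_N(d)=K^{1/p}\Phi_1(d)$. Now give each uplink and each singleton the fraction $1/(2K)$, and take static uplink gains $1/\lambda$. This yields
$$E_1\le\tfrac12\Phi_1(2Kd)+O(\lambda^2)\sim K\Phi_1(d)\qquad(\lambda\to0).$$
The ratio therefore approaches the upper bound of Proposition 2.

For part 2, we have $\Lambda_N=2\Lambda_1$ and $\Lambda_1(t)\sim(\ln t)^2/(2\sigma^2)$. Hence
$$-\ln b_1(j)\sim\sigma\sqrt{2\ln(1/j)},\qquad -\ln b_N(j)\sim\sigma\sqrt{\ln(1/j)}.$$
By (8), $E_2\ge\Phi_N(\lambda)\ge\frac\lambda2b_N(\lambda/2)$. Four uncoded modes of equal length give $E_1\le\Phi_1(4\lambda)\le4\lambda b_1(4\lambda)$. ∎

## IV. Channel-Dependent Scheduling

In **P1** the time fractions do not depend on the channel state. Let **P3** be the two-source problem in which the five fractions and powers may depend on all four gains, in the spirit of [6], [15]. The fractions sum to at most one in each state, and $x_A$ now denotes expected traffic.

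**Proposition 6.** *Let the four gains be i.i.d. Nakagami-$m$ with unit mean, and let $\lambda_1=\lambda_2=\lambda$. Under the optimal policy for **P3**,*
$$\lim_{\lambda\to0}\frac{x_N}{\lambda}=\begin{cases}0,&m<1,\\ 1/2,&m=1,\\ 1,&m>1.\end{cases}$$

*Proof.* Assign the level $\mu$ to each uplink, $\beta$ to each singleton, and $2\beta$ to mode $N$. Give a mode with level $\ell$ and gain $g$ the score $\ell\psi(\ell g)$. The Lagrangian is minimized by giving the slot to the mode of largest score, at rate $\ln^+(\ell g)$. Positive scores tie with probability zero.

The dual function $2\lambda(\mu+\beta)-\mathbb E[\text{largest score}]$ is therefore differentiable, and it tends to $-\infty$ at infinity. Its two partial derivatives are $2\lambda$ minus the traffic delivered on the uplinks and on the downlinks, respectively. Each is positive when the corresponding level is zero, so both vanish at a maximizer. By symmetry, the rule then meets all four constraints with equality. It is thus optimal, and every optimal policy carries the same traffic in each mode.

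Let $\nu=\max(\mu,2\beta)$. The rate of the chosen mode is at least its score divided by $\nu$. Comparing with a mode of level $\nu$, we see that the total traffic is at least $J_N(\nu)$. It is also at most $4\lambda$, so $\nu\to0$ as $\lambda\to0$.

Put $t=1/\beta$. Mode $\{1\}$ has no competitor when $g_2\le t/2$ and both uplink gains are at most $1/\mu$. This event is independent of $g_1$, and its probability tends to one. Mode $N$ has no competitor when $g_1,g_2\le t$ and both uplink gains are at most $1/\mu$. Hence
$$x_{\{1\}}\sim\int_1^\infty T(st)\frac{ds}s,$$
$$(1-o(1))\int_1^2\big(T(st/2)-T(t)\big)^2\frac{ds}s\le x_N\le\int_1^\infty T(st/2)^2\frac{ds}s .$$
Here $T(\tau)\sim C\tau^{m-1}\exp(-m\tau)$, with $C=1$ when $m=1$. Substituting $s=1+u/t$ and using dominated convergence gives $x_{\{1\}}\sim T(t)/(mt)$ and $x_N\sim T(t/2)^2/(mt)$. Therefore $x_N/x_{\{1\}}\sim C(t/4)^{m-1}$. Since $x_N+x_{\{1\}}=\lambda$, the claim follows. ∎

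## V. Examples

A log-concave density has a log-concave tail [9]. In that case $\Lambda$ is convex with $\Lambda(0)=0$, so the gain is IFRA. This covers Nakagami gains with $m\ge1$. It also covers Rician gains, whose density is proportional to $\exp(-ct)I_0(2\sqrt{c't})$. Indeed, $I_0(2\sqrt u)=\prod_n(1+4u/\xi_n^2)$, where the $\xi_n$ are the positive zeros of the Bessel function of order zero.

For a Nakagami gain with $m<1$, the density of $g^m$ is proportional to $\exp(-cu^{1/m})$. It is log-concave, so $g\in\mathcal F_m$.

Condition (7) holds for every $\theta\in(0,1)$ when $T(\tau)\sim C\tau^{-\kappa}\exp(-c\tau)$ with $\kappa>0$. Nakagami gains with $m<1$ have $\kappa=1-m$. Hoyt gains, which are sums of squares of two independent centered Gaussians of unequal variances, have $\kappa=1/2$. Direct substitution verifies (7) for Weibull gains with $p<1$ and for lognormal gains.

The table collects the conclusions for two sources whose independent downlinks have a common shape and arbitrary means. The laws in the first row may also be mixed.

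| Downlink law | Optimal use of coding in **P1** | $E_2/E_1$ |
|---|---|---|
| Static, Rayleigh, Rician, Nakagami $m\ge1$, Weibull $p\ge1$ | Maximal at all rates | $1$ |
| Nakagami $m<1$ | None at light traffic | At most $2^{1/m-1}$ |
| Weibull $p<1$ | None at light traffic | At most $2^{1/p-1}$, sharp |
| Hoyt | None at light traffic | Above $1$ at light traffic |
| Lognormal | None at light traffic | Unbounded |

## VI. Conclusion

In this work, maximal coding was shown to minimize ergodic energy over independent IFRA downlinks, for two sources or for equal rates. This justifies the reduction in [2] for independent Rayleigh links. The same reduction fails at light traffic for every Nakagami parameter $m<1$, however close to one.

The IFRA condition is exact when networks of all sizes, with Rayleigh links among them, are admitted. We do not claim that it is necessary for two sources alone. Unequal rates with three or more sources are not covered. Neither are physical-layer schemes [16], in which the two receivers decode one broadcast at different rates.

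## Appendix: Proof of Lemma 2 and of the Equality Case in Proposition 1

Fix $j>0$ and write
$$B_A=b_A(j)^p,\quad L_A(u)=\Lambda_A(u^{1/p}),\quad \Psi(u)=\psi(u^{1/p}),\quad W(u)=u\Psi'(u)=\tfrac1p\big(1-u^{-1/p}\big)^+ .$$
Then $L_A=\sum_{k\in A}L_k$, each $L_k(u)/u$ is nondecreasing, and $W$ is strictly concave on $[1,\infty)$. Let $\omega_A=\operatorname{ess\,sup}g_A^p=\min_{k\in A}\omega_k$. Steps 1 and 2 adapt the Busemann–Ball argument [10], [11].

*Step 1: Parametrization.* By (1), the function
$$\phi_A(u)=W(B_Au)\exp(-L_A(u))/u$$
has integral $j$. It is positive exactly on $(1/B_A,\omega_A)$, and it is bounded above and away from zero on compact subintervals. Define $z_A(q)$, for $0<q<j$, by $\int_0^{z_A(q)}\phi_A=q$. Then $z_A$ is an increasing, locally bi-Lipschitz map onto $(1/B_A,\omega_A)$, and almost everywhere
$$\frac{d}{dq}\Psi(B_Az_A)=W(B_Az_A)\frac{z_A'}{z_A}=\exp L_A(z_A). \tag{9}$$

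*Step 2: Interpolation.* Define
$$B=\sum_Ay_AB_A,\qquad \frac1z=\sum_A\frac{y_A}{z_A},\qquad \alpha_A=\frac{y_Az}{z_A},\qquad M=\sum_A\alpha_AL_A(z_A).$$
The $\alpha_A$ sum to one, $z\to1/B$ as $q\to0$, and
$$Bz=\sum_A\alpha_AB_Az_A,\qquad \frac{z'}z=\sum_A\alpha_A\frac{z_A'}{z_A}.$$
The concavity of $W$ and the arithmetic–geometric mean inequality give
$$W(Bz)\ge\sum_A\alpha_AW(B_Az_A)\ge\prod_AW(B_Az_A)^{\alpha_A},\qquad \frac{z'}z\ge\prod_A\Big(\frac{z_A'}{z_A}\Big)^{\alpha_A}.$$
Multiplying these and using (9), we get
$$\frac d{dq}\Psi(Bz)\ge\exp M\quad\text{a.e.} \tag{10}$$

*Step 3: Ordering.* We show that $z_N\le z_A$. Recall that $b_A\le b_N$. On $(1/B_A,\omega_A)$, the ratio
$$\frac{\phi_N(u)}{\phi_A(u)}=\frac{u^{1/p}-1/b_N}{u^{1/p}-1/b_A}\,\exp\Big(-\sum_{k\notin A}L_k(u)\Big)$$
is nonincreasing. To the left of this interval $\phi_A=0$, and to the right both functions vanish. Thus $\phi_N-\phi_A$ changes sign at most once, from positive to negative, and its integral is zero. It follows that $\int_0^u\phi_N\ge\int_0^u\phi_A$ for all $u$, so $z_N\le z_A$.

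Let $a(q)=L_N(z_N)/z_N$, which is finite, nonnegative and nondecreasing. The monotonicity of $L_k(u)/u$ and the cover condition give
$$M=z\sum_k\sum_{A\ni k}y_A\frac{L_k(z_A)}{z_A}\ge z\sum_k\frac{L_k(z_N)}{z_N}=az .$$
Hence, by (9) and (10), almost everywhere
$$\frac d{dq}\Psi(Bz)\ge\exp(az),\qquad \frac d{dq}\Psi(B_Nz_N)=\exp(az_N). \tag{11}$$

*Step 4: Comparison.* Suppose that the lemma fails, so that $c=B_N/B>1$. As $q\to0$, we have $z/z_N\to c$, and both $\Psi(Bz)$ and $\Psi(B_Nz_N)$ tend to zero. Let $(0,q_0)$ be the largest initial interval on which $z>z_N$. Integrating (11) gives $\Psi(Bz)\ge\Psi(B_Nz_N)$ on this interval, that is,
$$z\ge cz_N. \tag{12}$$
By continuity $q_0=j$, so (12) holds on all of $(0,j)$.

If $\omega_N<\infty$, choose $k$ with $\omega_k=\omega_N$. Every $A\ni k$ has $z_A<\omega_N$, so $1/z\ge\sum_{A\ni k}y_A/z_A>1/\omega_N$. Since $z_N\to\omega_N$ as $q\to j$, this contradicts (12).

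If $\omega_N=\infty$, then $z_N\to\infty$. As $L_N(u)>0$ for large $u$, there is $q_1$ with $a(q_1)>0$. Put $\eta=(1-1/c)a(q_1)$. For $q>q_1$, (12) gives $a(z-z_N)\ge\eta z$, and then (11) gives
$$\exp(-\eta z)\frac d{dq}\Psi(Bz)\ge\frac d{dq}\Psi(B_Nz_N).$$
Integrate over $(q_1,j)$. The left side contributes at most $\int_{1/B}^\infty\exp(-\eta u)W(Bu)\,du/u$, which is finite, while the right side diverges. This contradiction proves Lemma 2. ∎

*Equality in (5).* If $\Lambda_k(t)=c_kt^p$, then $g_A$ is distributed as $(\sum_{k\in A}c_k)^{-1/p}X$ for one fixed gain $X$. Thus $\Phi_A^p=(\sum_{k\in A}c_k)\Phi_X^p$, and equality holds.

Conversely, suppose that equality holds for all $R$. Take $K=2$ and the cover $y_{\{1\}}=y_{\{2\}}=1$. Every $j>0$ is the maximizer in (2) for $g_N$ at the rate $R=\rho_N(b_N(j))$. The proof of Proposition 1 therefore forces $B_N=B$ for every $j$.

Here $z=\alpha_kz_k$ with $0<\alpha_k<1$. Hence $L_k(z)\le\alpha_kL_k(z_k)$, and so $L_N(z)\le M$. By (10),
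$$j=\int\phi_N\ \ge\ \int_0^j\exp(-L_N(z))\frac d{dq}\Psi(Bz)\,dq\ \ge\ \int_0^j\exp(M-L_N(z))\,dq\ \ge\ j,$$
and all three inequalities are equalities.

The first equality gives $z(j-)=\omega_N$. This means $1/\omega_1+1/\omega_2=1/\min(\omega_1,\omega_2)$, so at least one $\omega_k$ is infinite. The second gives $B_1z_1=B_2z_2$, by the strict concavity of $W$. Both $\omega_k$ are therefore infinite, and $\alpha_k=B_k/B$ is constant.

The third gives $L_k(\alpha_ku)=\alpha_kL_k(u)$ for almost all $u>1/B_k$. The nondecreasing function $L_k(u)/u$ is then constant on each such interval $[\alpha_ku,u]$, and hence on $(1/B_k,\infty)$. As $j\to\infty$ we have $B_k\to\infty$. Thus $L_k$ is linear, and $g_k$ is Weibull of shape $p$. ∎
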